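# Total weighted completion time on identical parallel machines is strongly NP-hard with two distinct processing times

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how the complexity of minimizing the total weighted completion time on identical parallel machines depends on the set of job lengths, when the weights are arbitrary and the number of machines is part of the input. We show that the problem is strongly NP-hard with only two distinct lengths, for instance $b-1$ and $b$ with $b$ part of the input, and that it is W[1]-hard with respect to the largest length. More generally, we classify all recursively enumerable families of finite length sets with greatest common divisor 1. Unless FPT = W[1], such a family admits a polynomial time algorithm if and only if all but finitely many of its members have the form $\{1,b\}$. If the number of machines and the job multiplicities are encoded in binary, the problem is NP-hard for the fixed lengths 3 and 4. All results remain true with lengths and weights exchanged.

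**Key words:** scheduling theory, parallel machines, computational complexity, parameterized complexity, dichotomy

## 1 Introduction

**The problem.** An instance of $\mathrm{P}\,|\,|\sum w_jC_j$ consists of $m$ identical machines and $n$ jobs. Job $j$ has a processing time, or *length*, $p_j$ and a weight $w_j$, both positive integers. A schedule runs each job without interruption on one machine and never runs two jobs simultaneously on the same machine. Its *value* is $\sum_j w_jC_j$, where $C_j$ is the time at which job $j$ ends, and a schedule of minimum value is sought. The number $m$ is part of the input. Unless we say otherwise, the jobs are listed one by one.

**Complexity of the problem.** Sorting solves the problem if there is one machine (Smith 1956) or if all weights are equal (Conway, Maxwell, & Miller 1967). It also does so if all lengths are equal. The general problem is strongly NP-hard (Garey & Johnson 1979). The usual reduction from 3-Partition sets $w_j=p_j$. It therefore uses a single ratio $w_j/p_j$, but unboundedly many distinct lengths and weights.

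**Rounding and exact algorithms.** Skutella & Woeginger (2000) gave a polynomial time approximation scheme for the problem. After passing to instances whose ratios lie in a bounded range, they round twice. The ratios are rounded to a constant number of values, and the lengths are rounded to bounded multiples of a common unit. The rounded instance is then solved exactly as an integer program of constant dimension.

The reduction from 3-Partition shows that rounding only the ratios would not make the instance easy. We ask about the other half: *can the problem be solved exactly if only the lengths have been rounded?* More precisely, which restrictions on the set of lengths make the problem easy for all weights?

A problem is *fixed-parameter tractable* (FPT) with respect to a parameter $k$ if it can be solved in time $f(k)$ times a polynomial in the input size, for a computable function $f$. A W[1]-hard problem has no such algorithm unless FPT = W[1]. We abbreviate the Strong Exponential Time Hypothesis by SETH.

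**Known results for few lengths.** For the makespan objective, few lengths always help. The problem is polynomial for every fixed number of distinct lengths (Leung 1982), even if multiplicities are encoded in binary (Goemans & Rothvoß 2020). It is also FPT with respect to the largest length $p_{\max}$ (Mnich & Wiese 2015).

The corresponding results for $\sum w_jC_j$ restrict a second quantity. Knop & Koutecký (2018) prove fixed-parameter tractability with respect to $p_{\max}+w_{\max}$. Bringmann, Hermelin, Koana, & Shabtay (2026) achieve running time $O(\min\{p_{\max},w_{\max}\}^{2m-2}\,n)$ for fixed $m$. The known lower bounds for identical machines concern the parameter $m$ and use many distinct lengths; see Knop & Koutecký 2018 and Bringmann, Dürr, & Węgrzycki 2026. The hardness results of Koutecký & Zink (2020) for few job types need machines that are not identical. To our knowledge, neither NP-hardness for any constant number of lengths nor W[1]-hardness with respect to $p_{\max}$ was known.

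The closest result in spirit concerns a different problem. Elffers & de Weerdt (2014) show that single machine scheduling with release dates and deadlines is NP-complete for two non-unit lengths. In their problem, time windows are part of the input. In ours, every job may run at any time.

**Contribution of this paper.** A *length set* is a finite set $D$ of positive integers with greatest common divisor 1. The condition on the divisor only fixes the unit of time. We call $D$ *simple* if $D=\{1,b\}$ for some $b\ge1$. We prove the following.

- The problem is strongly NP-hard for the lengths $\{b-1,b\}$, for the lengths $\{2,b\}$, and for three lengths that are powers of two. In each case the largest length is part of the input (Theorem 5.4).
- Let $\mathcal D$ be a recursively enumerable family of length sets. If all but finitely many members of $\mathcal D$ are simple, the problem restricted to $\mathcal D$ is polynomial. Otherwise it is W[1]-hard with respect to $p_{\max}$ (Theorem 5.5).
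- For a fixed length set that is not simple and has maximum $b$, the best exponent of $n$ in the running time is at most $2b$. Under SETH it is at least $(b-3)/4$. For the lengths $\{b-1,b\}$ with fixed $b\ge7$, time $O(m^bn^2)$ is possible, and under SETH time $O(m^{b-7}n^2)$ is not (Theorems 3.2 and 5.6).
- If $m$ and the job multiplicities are encoded in binary, the problem is NP-hard for the lengths $\{3,4\}$ (Theorem 5.7).

By a known symmetry, the same statements hold for weights in place of lengths. Thus one weight class is handled by sorting, whereas two weight classes are strongly NP-hard. In all our hard instances the ratios differ by a factor of at most $3/2$. They therefore belong to the bounded ratio case treated by Skutella & Woeginger.

The hardness proof rests on two ideas. The first is that the machine loads modulo $b$ act as a memory of $b$ counters. A job of length $a<b$ with two permitted start times modifies these counters. If $a\ge2$, it can also read a counter without erasing it. The second idea is that weights alone can confine such a job to two start times, although all times between them remain available. We obtain the weights from a cubic potential with a slowly varying periodic perturbation. Bringmann, Dürr, & Węgrzycki (2026) also use weights to imitate timing constraints, namely due dates, by a different construction.

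**Organization of the paper.** Section 2 gives two ways of rewriting the objective function. The algorithms are in Section 3. Section 4 introduces counter programs and simulates them by scheduling instances. Section 5 derives the hardness results and the classification.

## 2 Preliminaries

An optimal schedule has no idle time, so its start times $S_j=C_j-p_j$ lie in the set $\mathbb N_0$ of nonnegative integers. *Slot* $t$ is the interval $[t,t+1)$. A *placement* gives each job a start time in $\mathbb N_0$. It is *feasible* if no slot is occupied by more than $m$ jobs. A feasible placement becomes a schedule if we go through the jobs by increasing start time and put each on a free machine. The *load* $M_i$ of machine $i$ is the total length of its jobs.

By Smith's rule, it is optimal to sequence each machine by nonincreasing ratios. If $j$ precedes $j'$ in this order, the delay that $j$ causes to $j'$ costs $w_{j'}p_j=\min\{w_jp_{j'},w_{j'}p_j\}$. Hence the best value for a given assignment of jobs to machines is
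$$\sum_j w_jp_j+\sum_{\{j,j'\}\text{ on the same machine}}\min\{w_jp_{j'},\,w_{j'}p_j\}. \tag{1}$$
This formula yields a symmetry observed by Hall and Chudak; see Goemans & Williamson 2000 and Bringmann, Hermelin, Koana, & Shabtay 2026.

**Lemma 2.1.** *Exchanging $p_j$ and $w_j$ for all jobs changes neither the optimal value nor the optimal assignments.*

The next lemma is a version of the standard Lagrangian bound in which each job pays for the time that it occupies.

**Lemma 2.2.** *Let $\sum_jp_j=mT$ for an integer $T$. Let $\Phi=\Phi_0+\beta$ be a function on $\mathbb N_0$, where $\Phi_0$ is convex on $[0,mT]$, $\beta\ge0$, and $\beta(T)=0$. Suppose that for each job $j$ the minimizers over $\mathbb N_0$ of*
$$c_j(s):=w_js+\Phi(s)-\Phi(s+p_j)$$
*form a nonempty set $A_j\subseteq\{0,\dots,T-p_j\}$. Put*
$$K:=\sum_j\bigl(w_jp_j+\min c_j\bigr)+m\bigl(\Phi(T)-\Phi(0)\bigr).$$
*Then the optimal value is at most $K$ if and only if some feasible placement has $S_j\in A_j$ for all $j$.*

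*Proof.* In a schedule without idle time, the terms $\Phi(S_j)-\Phi(C_j)$ telescope on each machine. Therefore
$$\sum_jw_jC_j-K=\sum_j\bigl(c_j(S_j)-\min c_j\bigr)+\Bigl(\sum_{i=1}^m\Phi(M_i)-m\Phi(T)\Bigr). \tag{2}$$
The last bracket is nonnegative, since $\sum_i\Phi(M_i)\ge\sum_i\Phi_0(M_i)\ge m\Phi_0(T)=m\Phi(T)$. So an optimal schedule of value at most $K$ has $S_j\in A_j$ for all $j$.

Conversely, a feasible placement with $S_j\in A_j$ lies within $[0,T]$. Since the total length is $mT$, the resulting schedule has no idle time and all its loads equal $T$. The right hand side of (2) then vanishes. □

## 3 The algorithms for simple and for bounded length sets

Both algorithms combine standard arguments. We assume $m\le n$ and count arithmetic operations. Jobs of equal length can exchange their places, so we may also assume that they start in order of nonincreasing weight.

### 3.1 Simple length sets

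We use the cyclic assignment of equal length jobs (see Simons 1983) and the positional matching of Horn (1973) and Bruno, Coffman, & Sethi (1974).

**Theorem 3.1.** *Instances with lengths in $\{1,b\}$, where $b$ is part of the input, can be solved in time $O(n^4)$.*

*Proof.* We may assume $b>1$. Number the jobs of length $b$ by nonincreasing weight, and take an optimal schedule in which they start in this order. Then $S_{j+m}\ge S_j+b$, because otherwise the jobs $j,\dots,j+m$ would all occupy slot $S_{j+m}$. We can therefore move each long job $j$ to machine $j \bmod m$ without changing its start time. Every slot still has enough free machines for its unit jobs. Hence we may fix the set $L_i$ of long jobs on machine $i$ in this way.

Now assign the unit jobs to distinct positions $(i,r)$, where $i$ is a machine and $1\le r\le n$. Putting job $j$ in position $(i,r)$ costs
$$(r-1)w_j+\sum_{j'\in L_i}\min\{bw_j,\,w_{j'}\}.$$
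For a given distribution of the unit jobs to the machines, it is cheapest to use the positions $r=1,2,\dots$ on each machine in order of nonincreasing weight. The total cost then equals (1) up to a constant. So a minimum cost assignment yields an optimal schedule. It can be found with at most $n$ shortest augmenting paths, each computed in time $O(n^2m)$. □

### 3.2 Bounded length sets

**Theorem 3.2.** *Instances with lengths in a set $D$ with maximum $b$ can be solved in time $O\bigl(b\,|D|\,m^b(n+1)^{|D|}\bigr)$.*

*Proof.* List the jobs of an optimal schedule by start time, and append them in this order to a currently least loaded machine. By induction, no job $j$ starts later than its original start time $S_j$. Indeed, at most $m-1$ of its predecessors in the list end after $S_j$, so some machine has load at most $S_j$. It therefore suffices to optimize over list schedules that take jobs of equal length by nonincreasing weight.

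During list scheduling the loads differ by at most $b$. A state records how many jobs of each length have been scheduled and, for $r=1,\dots,b$, how many loads exceed the minimum load by $r$. There are at most $m^b(n+1)^{|D|}$ states. A state determines the total load, and hence the minimum load. It has at most $|D|$ successors, one for each length of the next job. Each successor and the cost of reaching it can be computed in time $O(b)$. A shortest path in this acyclic graph gives an optimal schedule. □

## 4 The simulation of counter programs

In this section $D$ is a length set that is not simple. We put $b:=\max D$ and fix $a\in D$ with $1<a<b$. The coordinates of vectors in $\mathbb Z^b$ are indexed by the residues modulo $b$. For an integer $s$, let $I(s)\in\{0,1\}^b$ be the incidence vector of the residues $s,s+1,\dots,s+a-1$.

### 4.1 Counter programs

A *counter program* consists of $N\ge1$ steps and a *target* $Y^*\in\mathbb Z^b$ with coordinate sum zero. Step $h$ has a *range* of integers $\{\underline\xi_h,\dots,\overline\xi_h\}$ with $\underline\xi_h<\overline\xi_h$. It also has two integer *offsets* $(e_h,\ell_h)$ satisfying
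$$-b\le e_h<\ell_h\le b,\qquad \ell_h-e_h<b,\qquad \ell_h-e_h\ne a\ \text{ if } b=2a. \tag{3}$$
The *size* of the program is $U:=\sum_h(\overline\xi_h-\underline\xi_h)\ge N$.

A *run* picks a number $\xi_h$ from the range of each step. The vector of *counters* evolves by
$$Y^0:=0,\qquad Y^h:=Y^{h-1}+\xi_h\bigl(I(e_h)-I(\ell_h)\bigr).$$
Each step may carry one test, of either of the following kinds.

- Step $h$ *clears* counter $r$. This requires $Y^h_r=0$.
- Step $h$ *reads* counter $r$. This requires $\xi_h=-Y^{h-1}_r$. It is permitted only for integers $r$ with $e_h\le r<\min\{\ell_h,\,e_h+a\}$.

A run is *accepting* if it passes all tests and $Y^N=Y^*$.

If step $h$ reads counter $r$ and $I(\ell_h)_r=1$, the counter keeps its value and can be read again. This is the source of hardness, and it cannot occur for $a=1$.

### 4.2 Building the instance

Given a program, define
$$H:=2b^3,\quad \tau_h:=5Hh,\quad T:=5H(N+1),\quad t_0:=b^2,\quad t_1:=T-b^2-b,\quad m:=bU.$$
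All these numbers are multiples of $b$. We create three kinds of jobs. Each job receives a *window*, which is a set of one or two permitted start times. Weights that enforce the windows are chosen in Subsection 4.3.

**The switches.** For step $h$ there are $\overline\xi_h-\underline\xi_h$ jobs of length $a$ with window $\{\tau_h+e_h,\,\tau_h+\ell_h\}$. A switch is *early* if it starts at the first of these times. In either position it lies within $[\tau_h-b,\tau_h+2b)$. A placement of the switches in their windows defines a run by
$$\xi_h:=\underline\xi_h+\text{number of early switches of step }h,$$
and every run arises in this way.

Let $X(t)$ be the number of switches that occupy some slot $t'\le t$ with $t'\equiv t \pmod b$. Then $0\le X(t)\le U$. Since $a<b$, a switch occupies at most one slot of each residue class. So exactly $X(t)-X(t-b)$ switches occupy slot $t$.

Put $O^h:=\sum_{g\le h}\bigl(\overline\xi_gI(\ell_g)-\underline\xi_gI(e_g)\bigr)$, which does not depend on the run. The sum of $I(S_j)$ over the switches of the first $h$ steps is $Y^h+O^h$. Therefore
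$$X(t)=Y^h_t+O^h_t\qquad\text{if } t\ge\tau_h+2b,\text{ and either } h=N \text{ or } t<\tau_{h+1}-b. \tag{4}$$
Suppose that step $h$ reads counter $r$. Then its early switches occupy slot $\tau_h+r$, and its other switches start after that slot. Hence
$$X(\tau_h+r)=Y^{h-1}_r+O^{h-1}_r+\xi_h-\underline\xi_h. \tag{5}$$

We now designate certain times $t$ as *checkpoints* and give them values $x(t)$.

- If step $h$ clears counter $r\in\{0,\dots,b-1\}$, put $x(\tau_h+2b+r):=O^h_r$.
- If step $h$ reads counter $r$, put $x(\tau_h+r):=O^{h-1}_r-\underline\xi_h$.
- For $r=0,\dots,b-1$, put $x_r:=Y^*_r+O^N_r$ and $x(t_1-b+r):=x_r$.

The checkpoints are distinct and lie in $[t_0,t_1)$. Moreover $\sum_rx_r=aU$. By (4) and (5), the run is accepting if and only if $X(t)=x(t)$ at every checkpoint.

If some $x(t)$ lies outside $[0,U]$, there is no accepting run, and we output a one-job instance with $K=0$. From now on assume that $0\le x(t)\le U$ at all checkpoints.

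**The fixed jobs.** Since $\gcd D=1$, every residue modulo $b$ is represented by a sum of at most $b-1$ elements of $D$, with repetitions allowed. Such a sum can be found by breadth-first search on the residues. Adding copies of $b$, we can write every integer that is at least $b^2$ as a sum of elements of $D$. So every interval with integer endpoints and length at least $b^2$ can be tiled by a *chain* of consecutive jobs with lengths in $D$. The window of each job in a chain consists of its start time in the tiling.

For each $r=0,\dots,b-1$ we create

- $U$ copies of an *opening chain* that tiles $[0,t_0+r)$, and
- $U+x_{r-1}-x_r\ge0$ copies of a *closing chain* that tiles $[t_1+r,T)$, where $x_{-1}:=x_{b-1}$.

**The fillers.** For $t_0\le t<t_1$, let $\lambda(t):=\mu(t):=x(t)$ if $t$ is a checkpoint. Otherwise let $\lambda(t):=0$ and $\mu(t):=U$. Also put $\lambda(t_0-1):=0$. For each $t$ with $t_0\le t<t_1$ we create

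- $U-\mu(t)+\lambda(t-1)$ jobs of length $b$ with window $\{t\}$, and
- $\mu(t)-\lambda(t)$ jobs of length $b$ with window $\{t,t+1\}$.

Since $t_1-1$ is a checkpoint, no filler may start after $t_1-1$. Every job of the instance ends by time $T$ if it starts in its window.

**Lemma 4.1.** *The total length of the jobs is $mT$. There is a feasible placement that respects all windows if and only if the program has an accepting run.*

*Proof.* Consider any placement that respects the windows, feasible or not. For $t_0\le t<t_1$, let $X'(t)$ be $\lambda(t)$ plus the number of fillers with window $\{t,t+1\}$ that start at $t+1$. Put $X'(t):=0$ for $t<t_0$. As the fillers vary, $X'$ ranges over all integer functions on $[t_0,t_1)$ with $\lambda\le X'\le\mu$. The number of fillers that start at a time $t\in[t_0,t_1)$ is
$$\bigl(U-\mu(t)+\lambda(t-1)\bigr)+\bigl(\mu(t)-X'(t)\bigr)+\bigl(X'(t-1)-\lambda(t-1)\bigr)=U+X'(t-1)-X'(t).$$
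We count the jobs in each slot $t\in[0,T)$.

If $t<t_0$, the slot contains one job from each of the $m$ opening chains and nothing else. If $t\ge t_1+b$, the same holds for the $m$ closing chains.

If $t=t_1+r$ with $0\le r<b$, the slot contains $U(b-1-r)+x_r-x_{b-1}$ fillers and $U(r+1)+x_{b-1}-x_r$ jobs of closing chains. These are again $m$ jobs.

If $t_0\le t<t_1$, put $d:=\min\{b,\,t-t_0+1\}$. The slot contains $U(b-d)$ jobs of opening chains, $Ud+X'(t-b)-X'(t)$ fillers, and $X(t)-X(t-b)$ switches. The total is
$$m+(X-X')(t)-(X-X')(t-b). \tag{6}$$

Both $X$ and $X'$ vanish before $t_0$. Summing over all slots, we find that the total length is
$$mT+\sum_{r=0}^{b-1}\bigl(X(t_1-b+r)-x_r\bigr)=mT+aU-aU=mT.$$
Consequently the placement is feasible if and only if every slot in $[0,T)$ contains exactly $m$ jobs. By (6) and induction on $t$, this means that $X=X'$ on $[t_0,t_1)$.

A placement of the switches thus extends to a feasible placement within the windows if and only if $\lambda\le X\le\mu$. This holds exactly when $X(t)=x(t)$ at all checkpoints, that is, when the run is accepting. □

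### 4.3 Choosing the weights

A cubic potential makes each function $c_j$ in Lemma 2.2 a parabola, whose vertex is set by $w_j$. A switch needs two separate minima, and we create them by a perturbation of period $b$. Such a perturbation has no effect on jobs of length $b$. Different steps need different perturbations, so we fade each one in and out, slowly enough that $c_j$ stays strictly convex for the fillers.

For a step $h$ and an integer $t$, let $\theta_h(t)$ be the largest $q\ge0$ such that each of $t-a,\,t-2a,\dots,t-qa$ is congruent to $e_h$ or $\ell_h$ modulo $b$.

We claim that $\theta_h\le2$. Otherwise $t-a$, $t-2a$ and $t-3a$ all lie in these two residue classes. Consecutive ones are incongruent, so $t-a\equiv t-3a$. This gives $b=2a$ and $\ell_h-e_h=a$, contrary to (3).

The function $\theta_h$ has period $b$, and by its definition
$$\theta_h(s+a)=\begin{cases}\theta_h(s)+1&\text{if } s\equiv e_h\text{ or } s\equiv\ell_h \pmod b,\\ 0&\text{otherwise.}\end{cases} \tag{7}$$
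With $Z:=mT$, define
$$\beta(t):=\sum_{h=1}^N\theta_h(t)\cdot\min\bigl\{H,\ \max\{0,\,2H-|t-\tau_h|\}\bigr\},\qquad \Phi(t):=2(Z-t)^3+\beta(t).$$
The supports of different summands of $\beta$ are more than $H$ apart, and they all lie in $(3H,T-3H)$. The second factor of each summand is 1-Lipschitz. Hence, for all $s$,
$$0\le\beta(s)\le2H\qquad\text{and}\qquad|\beta(s)-\beta(s+b)|\le2b. \tag{8}$$
Since $\beta(T)=0$ and $2(Z-t)^3$ is convex on $[0,Z]$, the function $\Phi$ has the form required in Lemma 2.2.

**Lemma 4.2.** *There are integer weights with $12(Z-T)\le w_j/p_j\le12Z$ such that, for every job $j$, the minimizers of $c_j$ are exactly the elements of its window.*

*Proof.* Expanding the cubes gives
$$\Phi(s)-\Phi(s+p)=6p\bigl(Z-s-\tfrac p2\bigr)^2+\tfrac12p^3+\beta(s)-\beta(s+p). \tag{9}$$

*Fillers.* Let $G(s):=\Phi(s)-\Phi(s+b)$ and $\omega(s):=G(s)-G(s+1)$. These are integers. By (8) and (9),
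$$\bigl|\,\omega(s)-12b(Z-s)+6b(b+1)\,\bigr|\le4b. \tag{10}$$
In particular, $\omega(s-1)-\omega(s)\ge4b$. For a filler $j$ we have $c_j(s+1)-c_j(s)=w_j-\omega(s)$. So $w_j:=\omega(t)$ gives the set of minimizers $\{t,t+1\}$, and $w_j:=\omega(t)+1$ gives $\{t\}$. The bounds on $w_j/b$ follow from (10), since $0\le t\le T-b$ and $b\ge3$.

*The remaining weights.* For a fixed job or a switch of length $p$, let $\sigma$ be the average of its window and put $w_j:=12p\,(Z-\sigma-\frac p2)$. This is an integer. Its ratio is in the stated range because $0\le\sigma+\frac p2\le T$. By (9), $c_j$ differs by a constant from
$$f(s):=6p(s-\sigma)^2+\beta(s)-\beta(s+p).$$
If $|s-\sigma|\ge H/2$, then $f(s)\ge\frac32H^2-2H>0$. We shall see that $f\le0$ on the window. So it suffices to consider $|s-\sigma|<H/2$.

*Fixed jobs.* A fixed job lies in $[0,H]$ or in $[T-H,T]$ when started at $\sigma$. Thus $\beta(s)=\beta(s+p)=0$ and $f(s)=6p(s-\sigma)^2$. The only minimizer is $\sigma$, where $f$ vanishes.

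*Switches.* For a switch of step $h$ we have $|\sigma-\tau_h|\le b$. So $s$ and $s+a$ are both within distance $H/2+2b\le H$ of $\tau_h$, where $\beta=H\theta_h$. By (7),
$$f(s)=6a(s-\sigma)^2-H\quad\text{if } s\equiv e_h\text{ or } s\equiv\ell_h,\qquad f(s)\ge0\quad\text{otherwise.}$$
The two elements of the window have distance $d:=(\ell_h-e_h)/2<b/2$ from $\sigma$. Every other integer in their residue classes has distance at least $b-d>d$. Finally, $6ad^2<\frac32b^3<H$, so $f$ is negative on the window. Hence the window is the set of minimizers. □

Lemmas 2.2, 4.1 and 4.2 together give the simulation.

**Theorem 4.3.** *Given $D$, $a$ and a counter program of size $U$, one can construct an instance with lengths in $D$ and an integer $K$ such that the optimal value is at most $K$ if and only if the program has an accepting run. The instance satisfies*
$$m\le bU,\qquad n\le20b^4U^2,\qquad w_{\max}\le12b^2n,$$
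*and its ratios differ by a factor of at most $3/2$. The numbers $m$ and $K$, the job types, and their multiplicities can be computed in time polynomial in $b$ and the binary encoding length of the program.*

*Proof.* The equivalence follows from the three lemmas. We have $n\le Z=mT\le bU\cdot20b^3U$ and $w_{\max}\le12bZ\le12b^2n$. The ratios differ by a factor of at most $Z/(Z-T)=m/(m-1)\le3/2$. There are $N$ groups of identical switches, at most $2T$ groups of fillers, and at most $2b(b^2+b)$ groups of fixed jobs. Their multiplicities and weights, and the number $K$, are given by the formulas above. □

For fixed $D$, writing out the whole instance takes $O(U^2)$ arithmetic operations.

## 5 The hardness results

### 5.1 Adding vectors

In *Vector Subset Sum* we are given $v_1,\dots,v_\nu,z\in\mathbb N_0^k$ with $k,\nu\ge1$. The question is whether $\sum_gy_gv_g=z$ for some $y\in\{0,1\}^\nu$. We call $V:=\nu+\sum_g\|v_g\|_1$ the *unary size* of the instance, and we may assume $\|z\|_1\le V$.

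We keep the numbers $1<a<b$ of Section 4 and write $\chi_r$ for the unit vector of residue $r$.

**Lemma 5.1.** *Let $\sum_{s}u_sI(s)=0$, where $s$ runs over the residues modulo $b$. Then $u_r=u_{r-a}$ for all $r$. If in addition $u$ vanishes on $a$ consecutive residues or on $b-a$ consecutive residues, then $u=0$.*

*Proof.* Coordinate $r$ of the sum is $u_{r-a+1}+\dots+u_r$. Subtracting coordinate $r-1$ gives $u_r=u_{r-a}$. Thus $u$ has period $a$, and hence also period $b-a$. □

**Lemma 5.2.** *Let $k\le\max\{a-1,\,b-a-2\}$. From an instance of Vector Subset Sum of dimension $k$, one can construct in time polynomial in $b$ and $V$ a counter program of size at most $2V$ that has an accepting run if and only if the instance has a solution.*

*Proof.* For each coordinate $q\in\{1,\dots,k\}$ we design an *adder* of one or two steps. When counter 0 holds a value $y\in\{0,1\}$, the adder will add $y\Delta_q$ to the counters. The vectors $\Delta_1,\dots,\Delta_k$ will be linearly independent and will vanish in coordinate 0. All offsets below satisfy (3).

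*Case 1: $k\le a-1$.* The adder is a single step with offsets $(1-q,\,b-a+1)$ and range $\{-1,0\}$ that reads counter 0. The test forces $\xi=-y$. So the step adds $y\Delta_q$, where
$$\Delta_q:=I(1-a)-I(1-q).$$
Both incidence vectors contain residue 0, so $\Delta_q$ vanishes there.

A linear relation $\sum_q\alpha_q\Delta_q=0$ has the form $\sum_su_sI(s)=0$. Here $u_{1-q}=-\alpha_q$, and $u$ vanishes on $1,\dots,b-a$. By Lemma 5.1, all $\alpha_q$ are zero.

*Case 2: $k\le b-a-2$.* We use counter $-1$ as a scratch counter, which is zero whenever an adder begins.

The first step of the adder has offsets $(0,b-1)$ and range $\{-1,0\}$, and it reads counter 0. It therefore adds
$$y\bigl(I(-1)-I(0)\bigr)=y(\chi_{-1}-\chi_{a-1}).$$
Since $1<a<b$, counter 0 is unchanged and counter $-1$ now holds $y$.

The second step has offsets $(q,b-a)$ and range $\{0,1\}$, and it clears counter $-1$. The vector $I(q)$ contains neither residue 0 nor residue $-1$, while $I(b-a)$ contains $-1$ but not 0. So the test forces $\xi=y$. In total the adder adds $y\Delta_q$, where
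$$\Delta_q:=I(-1)-I(0)+I(q)-I(-a).$$
This vector vanishes in the coordinates 0 and $-1$.

Consider a relation $\sum_q\alpha_q\Delta_q=0$ and put $\alpha:=\sum_q\alpha_q$. The relation reads $\sum_su_sI(s)=0$, where
$$u_q=\alpha_q\ \ (1\le q\le k),\qquad u_{b-1}=\alpha,\qquad u_0=u_{b-a}=-\alpha,$$
and all other entries are zero. Lemma 5.1 gives $\alpha=u_{b-1}=u_{b-a-1}=0$. So $u$ vanishes on $b-a,\dots,b-1$, and therefore $u=0$.

*The program.* In both cases the program has one block for each vector $v_g$, consisting of three parts.

1. A step with offsets $(0,1)$, range $\{0,1\}$ and no test. Call the chosen number $y_g$. This step adds $y_g(\chi_0-\chi_a)$.
2. For each $q$, as many copies of the adder for $q$ as the $q$th entry of $v_g$ specifies.
3. A step with offsets $(0,1)$ and range $\{-1,0\}$ that clears counter 0.

By induction, counter 0 is zero at the start of each block, and in Case 2 so is counter $-1$. Part 1 sets counter 0 to $y_g$. In Case 2 it leaves counter $-1$ alone, because $a\le b-3$. The adders then act as described. Part 3 is forced to choose $-y_g$, which cancels part 1.

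Thus every $y\in\{0,1\}^\nu$ extends to exactly one run that passes all tests. This run ends with the counters
$$\sum_{q=1}^k\Bigl(\sum_gy_gv_g\Bigr)_q\Delta_q.$$
Take the target $Y^*:=\sum_qz_q\Delta_q$, whose coordinate sum is zero. By linear independence, the run is accepting if and only if $\sum_gy_gv_g=z$. There are at most $2V$ steps, and each contributes 1 to the size. □

Since $\max\{a-1,\,b-a-2\}\ge(b-3)/2$, Theorem 4.3 now gives a reduction that works for every length set that is not simple.

**Corollary 5.3.** *Let $D$ be a length set with maximum $b$, and let $a\in D$ satisfy $1<a<b$. Let $k\le\max\{a-1,\,b-a-2\}$, which holds in particular if $b\ge2k+3$. Then Vector Subset Sum in dimension $k$ reduces, in time polynomial in $b$ and $V$, to the decision version of $\mathrm{P}\,|\,|\sum w_jC_j$ with lengths in $D$. The instances satisfy $m\le2bV$, $n\le80b^4V^2$ and $w_{\max}\le12b^2n$.*

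### 5.2 The classification

With unary encoding, Vector Subset Sum is NP-hard, and it is W[1]-hard with respect to the dimension. We recall the standard reduction from Clique, which is NP-hard and is W[1]-hard with respect to the clique size (Downey & Fellows 1995).

Suppose that we seek a clique of size $c$ in a graph on the vertices $1,\dots,R$. Use one coordinate for each $i\in\{1,\dots,c\}$, one for each unordered pair $\{i,i'\}$ of distinct indices, and one for each ordered pair $(i,i')$ of distinct indices. There are two kinds of vectors, with unspecified entries equal to zero.

- For each $i$ and each vertex $u$, take the vector with 1 at $i$ and with $u$ at all $(i,i')$.
- For $i<i'$ and each ordered pair $(u,u')$ of adjacent vertices, take the vector with 1 at $\{i,i'\}$, with $R-u$ at $(i,i')$, and with $R-u'$ at $(i',i)$.

The target is $R$ on the ordered pairs and 1 elsewhere. A solution picks one vertex for each index and one edge for each pair, and each chosen edge must join the two chosen vertices. So a solution exists if and only if there is a clique of size $c$. The dimension is $O(c^2)$.

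**Theorem 5.4.** *The problem $\mathrm{P}\,|\,|\sum w_jC_j$ is strongly NP-hard under each of the following restrictions, where $b$ or $s$ is part of the input: all lengths lie in $\{b-1,b\}$; all lengths lie in $\{2,b\}$; all lengths lie in $\{1,2,2^s\}$. The same holds if the restriction is imposed on the weights instead.*

*Proof.* For every $k\ge1$, each of the three families contains a length set that is not simple and whose maximum lies between $2k+3$ and $4k+6$. In the second family we take $b$ odd. Apply Corollary 5.3 with this set. All numbers in the resulting instance are polynomially bounded. The statement on weights follows from Lemma 2.1. □

In particular, unless P = NP, there is no fully polynomial time approximation scheme for instances with two distinct lengths, or for instances with two distinct weights.

For a family $\mathcal D$ of length sets, *the problem restricted to $\mathcal D$* comprises the instances whose lengths all lie in one member of $\mathcal D$.

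**Theorem 5.5.** *Let $\mathcal D$ be a recursively enumerable family of length sets. If all but finitely many members of $\mathcal D$ are simple, then $\mathrm{P}\,|\,|\sum w_jC_j$ restricted to $\mathcal D$ can be solved in polynomial time. Otherwise it is W[1]-hard with respect to $p_{\max}$, and so it has no polynomial time algorithm unless FPT = W[1].*

*Proof.* In the first case, every instance either is covered by Theorem 3.1 or has lengths bounded by a constant that depends only on $\mathcal D$. Theorem 3.2 handles the latter instances.

In the second case, the members that are not simple have unbounded maxima. Given an instance of Vector Subset Sum of dimension $k$, enumerate $\mathcal D$ until such a member with maximum $b\ge2k+3$ appears. Both $b$ and the time spent are computable functions of $k$. Corollary 5.3 then gives a parameterized reduction with $p_{\max}\le b$. □

For a single length set we can bound the degree of the polynomial from below. We use Theorem 2.1 of Bringmann, Dürr, & Węgrzycki (2026), which is derived from the Subset Sum bound of Abboud, Bringmann, Hermelin, & Shabtay (2022). It states that under SETH, for every $k\ge1$ and $\varepsilon>0$, Vector Subset Sum in dimension $k$ cannot be solved in time $2^{o(\nu)}\|z\|_1^{\,k-\varepsilon}$.

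**Theorem 5.6.** *Assume SETH. Fix a length set $D$ with maximum $b$ and an element $a\in D$ with $1<a<b$. Let $\gamma\ge0$ and $\delta\ge1$ satisfy*
$$\gamma+2\delta<\max\{a-1,\,b-a-2\}.$$
*Then instances with lengths in $D$ cannot be solved in time $O(m^\gamma n^\delta)$, even if all weights are at most $12b^2n$.*

*Proof.* Let $k:=\max\{a-1,\,b-a-2\}$ and take an instance of Vector Subset Sum of dimension $k$. After discarding all vectors with $\|v_g\|_1>\|z\|_1$, we have $V\le\nu(\|z\|_1+1)$. Corollary 5.3 produces an instance with $m=O(V)$ and $n=O(V^2)$. By the remark after Theorem 4.3, this takes $O(V^2)$ operations on numbers of $O(\log V)$ bits. The supposed algorithm would then decide Vector Subset Sum in time $V^{\gamma+2\delta}(\log V)^{O(1)}$. Since $\gamma+2\delta<k$, this contradicts the cited bound. □

Taking $\gamma=0$ gives the exponent $(b-3)/4$ stated in the introduction. For $D=\{b-1,b\}$ and $\delta=2$, the theorem excludes all $\gamma$ with $0\le\gamma<b-6$, whereas Theorem 3.2 achieves $\gamma=b$.

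### 5.3 Binary multiplicities

Suppose now that the input lists job types $(p,w)$ with their multiplicities, and that all numbers, including $m$, are written in binary. Theorem 4.3 then allows steps with exponentially large ranges, and four counters suffice for hardness.

**Theorem 5.7.** *If $m$ and the job multiplicities are encoded in binary, then deciding whether the optimal value of $\mathrm{P}\,|\,|\sum w_jC_j$ is at most a given number is NP-hard, even if all lengths lie in $\{3,4\}$. The same holds if instead all weights lie in $\{3,4\}$.*

*Proof.* Let $a=3$ and $b=4$. Then $I(e)-I(\ell)=\chi_{\ell-1}-\chi_{e-1}$. So a step with offsets $(e,\ell)$ moves the amount $\xi$ from counter $e-1$ to counter $\ell-1$.

We reduce from Subset Sum with numbers $v_1,\dots,v_\nu<2^L$ and target $z$. The program has one block for each $v_g$, and counters 0 and 3 are zero between blocks. Except for the first step of each block, all steps have range $\{-2^L,\dots,2^L\}$.

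The block begins with a step with offsets $(1,2)$, range $\{-1,0\}$ and no test. This sets counter 0 to a freely chosen $y_g\in\{0,1\}$. For $d=0,\dots,L-1$ there follow two steps.

1. A step that reads counter 0. Its offsets are $(0,3)$ if the binary digit of $v_g$ with value $2^d$ is one, and $(0,2)$ otherwise. It subtracts the value of counter 0 from counter 2 or from counter 1, respectively, and adds that value to counter 3.
2. A step with offsets $(0,1)$ that clears counter 3. This doubles counter 0.

The block ends with a step with offsets $(1,2)$ that clears counter 0.

Given $y_g$, the tests determine all other choices in the block, and these choices lie in their ranges. Counter 0 holds $2^dy_g$ when round $d$ begins. So the block lowers counter 2 by $y_gv_g$. The counters always sum to zero. Hence the target $(Y^*_0,Y^*_1,Y^*_2,Y^*_3):=(0,z,-z,0)$ is reached if and only if $\sum_gy_gv_g=z$.

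The program has $O(\nu L)$ steps, so Theorem 4.3 gives a polynomial time reduction. The statement on weights follows from Lemma 2.1. □
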